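# MAXIMUM INTEGER MULTIFLOW AND MINIMUM MULTICUT IN CLOSED TWO-SIDED UNIFORM GRIDS WITH ARBITRARILY TWISTED STRIPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether planarity is needed to solve the maximum integer multiflow and minimum multicut problems in two-sided uniform grids. We take a grid with $m$ lines and capacity $c$, close it by joining its two terminal-free sides, and replace each vertical strip by an arbitrary perfect matching. The terminals remain attached to the ends of the columns by edges of capacity $c$. The genus of such a graph can be linear in its size. We prove that the matchings have no effect: a demand has an integer routing if and only if it has one in the ring of capacity $mc$ obtained by contracting the columns. When the terminals are distinct, we then solve both problems in polynomial time. In that case the optimal values differ by at most $mc$, their ratio is at most $3/2$ unless $m=c=1$, and both bounds are attained.

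**Keywords:** maximum integer multiflow, minimum multicut, edge disjoint paths, twisted grid, ring.

## 1 Introduction

### 1.1 Multiflows and multicuts in two-sided grids

Consider an undirected graph with integer capacities and $K$ pairs of terminals $(s_k,t_k)$, called *nets*. The *maximum integer multiflow problem* (MaxIMF) asks for as many paths as possible, each linking the terminals of a net, within the capacities. The *minimum multicut problem* (MinMC) asks for an edge set of least capacity that disconnects every net.

Bentz, Costa and Roupin [5] solve both problems in rectilinear grids of uniform capacity whose terminals are attached to distinct ends of the columns. They show that the two optimal values differ by at most one. Their proofs rest on the planar routing theorems of Frank [7, 8] and of Okamura and Seymour [14].

Their linear programs, however, only record how many edges join two consecutive columns, and not which vertices these edges join. This suggests a question that we have not found in the literature: *does it matter how consecutive columns are wired together?*

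If the grid has a first and a last column, it does. Take two lines, two columns, unit capacities, and the two nets joining opposite corners. Only one net can be routed, but both can once the two horizontal edges are crossed. Our main result is that this dependence disappears completely when the last column is also wired to the first.

The closest earlier result is the theorem of van Hoesel and Schrijver [11] on edge disjoint paths of prescribed homotopy in a planar graph with one hole, under a parity condition. It offers another approach to our routing theorem for the ordinary cylinder, but it does not apply to non-planar wirings and does not choose the nets to be routed. For optical rings, Ramaswami and Sasaki [15] design particular patterns of wavelength conversion under which a bound on the load guarantees a routing. Here the wiring is arbitrary, and the edges used to change lines must also carry the paths to their terminals.

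We shall also have to optimize in a ring with a bound on the flow of each net. Routing all the demands of a ring is well understood [8, 9, 16]. Rings without such bounds are treated in [4], and unit requests with prescribed routes in [1]. For unit requests with free routes, Anand and Erlebach [2] come within 3 of the optimum. We need the exact value, for bounds written in binary, and we derive it in the appendix.

### 1.2 Working on closed twisted grids

Let $n\ge 3$, $m\ge1$ and $c\ge1$ be integers. For $j\in\mathbb Z_n$, let $\sigma_j$ be a permutation of $\{1,\dots,m\}$. The *closed twisted grid* $G$ with *wiring* $(\sigma_j)$ consists of:

- the *columns*: column $j$ is the path $(j,0),(j,1),\dots,(j,m+1)$, whose edges are *vertical* and whose ends are its *top port* and its *bottom port*;
- the *strips*: strip $v_j$ consists of the $m$ *horizontal* edges joining $(j,i)$ to $(j+1,\sigma_j(i))$, for $1\le i\le m$.

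Every edge has capacity $c$, and every terminal is a port. The direction of increasing $j$ is called *rightwards*. A net is *straight* if its terminals lie in the same column. As in [5], we assume that the $2K$ terminals are distinct, so $K\le n$. This assumption is not needed in section 2.

The identity wiring gives a cylinder, and reversing one strip gives a Möbius band. In general, $G$ lies on no surface of small genus. For instance, let $n\ge5$, let $m\ge 5$ be odd, and let $\sigma_j(i)\equiv 2i \pmod m$. Without its ports, $G$ has $nm$ vertices, $2nm-n$ edges and no cycle of length less than 5. By Euler's formula, its genus exceeds $n(m-3)/10$.

Put $M=mc$. The *ring* $R$ is obtained by contracting $(j,1),\dots,(j,m)$ into one vertex, for each $j$, and merging each strip into one edge of capacity $M$. The ports keep their edges of capacity $c$. We still call the vertices and edges of the cycle of $R$ columns and strips. Note that $R$ does not depend on the wiring.

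### 1.3 Organization of the paper

In section 2, we prove the main theorem: $G$ and $R$ admit integer routings of exactly the same demands. Section 3 solves MinMC. Section 4 gives the optimal value of MaxIMF, a counterpart of Frank's routability criterion, and sharp bounds on the gap between the two problems. Section 5 shows that optimal solutions can be built in time polynomial in $n$, $m$ and $\log c$. The computation of the optimal flow value in $R$ is deferred to appendix A.

We write $a^+=\max(a,0)$.

## 2 Routing in closed twisted grids

In this section, several nets may share a port.

**Theorem 1.** *Let $G$ be a closed twisted grid with any wiring, and give each net $k$ an integer demand $f_k\ge 0$. These demands admit an integer routing in $G$ if and only if they admit one in $R$.*

Necessity follows by contraction. For sufficiency, one cannot simply give each path a line of its own. Even on the cylinder, this would require colouring circular arcs with as many colours as their maximum load, which is not always possible and is $\mathcal{NP}$-hard to decide [10]. Paths must change lines, and their arrangement must return to its initial state after one turn.

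We first lengthen the paths until all the strips are saturated. We then move them by a rule that forgets the past, so that the arrangement closes up by itself.

### 2.1 Saturating the strips

A *strand* is a rightward walk of positive length on the cycle of $R$, possibly making several turns. It is *born* at a specified port of its first column, and it *dies* in its last column. A *joint* in column $j$ links two objects, each of which is a port of column $j$ or the final end of a strand dying there.

A *chain* links two ports in one of three ways:

- by a single joint;
- by a strand born at one port, and a joint from its final end to the other port;
- by two strands born at the two ports, and a joint between their final ends.

The two ports of a chain are allowed to coincide.

**Lemma 1.** *If the demands admit an integer routing in $R$, then there is a family of chains such that:*

*(a) it contains $f_k$ chains assigned to net $k$ and linking $s_k$ to $t_k$, for each $k$;*

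*(b) exactly $c$ ends of chains lie at each port;*

*(c) the strands traverse each strip exactly $M$ times.*

The proof combines the virtual nets of [5, 8] with detours of the kind used in knock-knee channel routing [13].

*Proof.* Decompose the routing into simple paths carrying one unit each. Read from left to right, each path is a chain of one of the first two kinds. Give each port $c$ *places*, and let each end of a chain occupy one. At every stage, the *slack* $z_j\ge0$ is $M$ minus the number of traversals of $v_j$.

*Step 1.* A column has $2c$ places, so the number of free places in column $j$ has the parity of $z_j-z_{j-1}$. Suppose that the slacks do not all have the same parity, and consider the maximal runs of strips of odd slack. The end columns of these runs are all distinct, and each has an odd number of free places. Add a virtual chain of the second kind along each run.

Now all the slacks are nonnegative and have the same parity. Hence each column has an even number of free places, and we pair them by virtual chains of the first kind. There are now $nc$ chains, and (b) holds.

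*Step 2.* Let $z=\min_j z_j\le mc$. Lengthen the chains by $z$ full turns in total, giving at most $m$ turns to each. A chain of the first kind that receives a turn becomes a chain of the second kind. Now all the slacks are even and nonnegative, and one of them is zero.

*Step 3.* For each integer $h\ge1$, take the maximal runs of strips with $z_j\ge 2h$. None is the whole cycle. Strip $v_j$ belongs to $z_j/2$ of these runs, and $(z_j-z_{j-1})^+/2$ of them start in column $j$. Moreover, $z_j-z_{j-1}$ is the number of deaths minus the number of births in column $j$. We can therefore assign distinct strands to the runs, each strand dying where its run starts.

For each run, let $p$ be the port to which the final end of the assigned strand is joined. Delete this joint, extend the strand along the run, and add a second strand born at $p$ and following the same run. Join the two final ends. The chain keeps its ports, and each strip of the run gains two traversals. Thus (c) holds. □

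### 2.2 Placing the strands

Unroll $G$, so that the columns are indexed by $\mathbb Z$ and the wiring has period $n$. Replace every chain by all its translates by multiples of $n$. Let $S_j$ be the set of strands traversing $v_j$. By (c), $|S_j|=M$.

Order the strands by *priority*: **the later a strand dies, the higher its priority.** Break ties by a fixed numbering of the strands of lemma 1. Two translates of one strand never tie, so this order is linear and invariant under translation by $n$.

The following procedure applies to any finite set $S$ of strands.

> **PROCEDURE** *SWEEP*$(S)$
>
> **For each** column $j$ from left to right, starting at the first birth in $S$, **do**
>
> 1. Remove the strands that arrive in column $j$ and die there.
> 2. Let the *carry* be the set of strands of $S$ born at the top port. For $i=1,\dots,m$, pool the carry with the strands at $(j,i)$. Leave at $(j,i)$ the $c$ strands of highest priority, or all of them if there are fewer. The others form the new carry.
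> 3. Do the same with the strands of $S$ born at the bottom port, for $i=m,\dots,1$.
> 4. Send each strand through the edge of $v_j$ incident with its vertex.
>
> **EndFor**

Since $\sigma_{j-1}$ is a permutation, at most $c$ strands arrive at each vertex of column $j$. An empty carry therefore stays empty. If a carry were nonempty at the end of its pass, all $m$ vertices would hold $c$ strands, contradicting $|S_j|=M$. So the procedure is well defined.

**Lemma 2.** *Let $S'\subseteq S$, and assume that every strand of $S'$ has priority over every strand of $S\setminus S'$. Then the strands of $S'$ make the same moves in SWEEP$(S)$ and in SWEEP$(S')$.*

*Proof.* Given a pool $P$, the strands of $S'$ left at the vertex are the $c$ highest members of $P\cap S'$, or all of them if there are fewer. This depends only on $P\cap S'$. The lemma follows by induction on the operations. □

Lemma 2 is the projection property familiar from multi-class queues [6]. We use it, in the spirit of Loynes's construction of a stationary queue [12], to define a run that has no initial state.

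Let $\pi_j$ be the assignment of $S_j$ to the edges of $v_j$ produced by *SWEEP*$(S_j)$. By construction, $\pi_{j+n}$ is the translate of $\pi_j$.

**Lemma 3.** *Steps 1–4 in column $j$, applied to $\pi_{j-1}$ and to all the strands born in that column, produce $\pi_j$.*

*Proof.* Run *SWEEP*$(S_{j-1}\cup S_j)$. The strands of $S_j\setminus S_{j-1}$ are those born in column $j$. They have no effect before this column, so the run gives $\pi_{j-1}$ on $v_{j-1}$.

The strands of $S_{j-1}\setminus S_j$ die in column $j$, while all those of $S_j$ die later. By lemma 2 with $S'=S_j$, the same run gives $\pi_j$ on $v_j$. □

### 2.3 Proof of theorem 1

In each column, move the strands as in lemma 3. Draw each joint as the vertical path between its two ends, a final end being located at the vertex where its strand arrives. The drawing has period $n$, so it projects to $G$, and the load of an edge of $G$ equals the load of any of its copies. Each chain becomes a walk between its two ports. By (a), it remains to check the capacities.

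A horizontal edge carries at most $c$ strands by construction. The edge at a port carries at most $c$ units by (b).

Now let $e$ join $(j,i)$ to $(j,i+1)$, with $1\le i<m$. Let $\alpha$ and $\beta$ be the numbers of strands born at the top and bottom ports of column $j$. Let $\gamma$ and $\delta$ be the numbers of strands dying in this column above and below $e$. Since $|S_{j-1}|=|S_j|=M$, each of the $m$ vertices receives exactly $c$ strands, and

$$\alpha+\beta=\gamma+\delta .$$

Each death leaves one vacancy. The downward pass fills the $\alpha$ uppermost vacancies, and the upward pass fills the remaining $\beta$.

Assume first that $\gamma\le\alpha$. Then $\alpha-\gamma$ strands cross $e$ in the downward pass, and none in the upward pass. A joint using $e$ has an end above $e$. This end is either one of the $\gamma$ final ends or, by (b), one of the $c-\alpha$ ends of joints at the top port. The load of $e$ is therefore at most

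$$(\alpha-\gamma)+\gamma+(c-\alpha)=c.$$

Otherwise $\delta<\beta$. Then no strand crosses $e$ in the downward pass, and $\beta-\delta$ cross it in the upward pass. Counting the ends of joints below $e$ gives the bound $(\beta-\delta)+\delta+(c-\beta)=c$. Theorem 1 follows. □

## 3 Solving MinMC

From now on, the terminals are distinct. For a set $T$ of strips, let $g(T)$ be the number of nets that remain connected in $R-T$.

Deleting $v_j$ from $R$ leaves a path of columns. Let $K_j^*$ be the largest number of nets that can be selected on this path so that at most $m$ of them cross each strip. We use the following result of [5, sections 3, 4.2 and 6], which expresses the duality of the programs $(INP)$ and $(CD)$ of that paper:

$$K_j^*=\min_{T\not\ni v_j}\bigl(m|T|+g(T\cup\{v_j\})\bigr). \tag{1}$$

Moreover, a minimizing set $T$ can be found in $O(n)$ time.

In [5], a multicut is proved optimal by exhibiting a fractional multiflow of the same value. The example in the proof of theorem 5 shows that such a multiflow need not exist here, so we argue directly.

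**Theorem 2.** *In a closed twisted grid with distinct terminals,*

$$Opt(\mathrm{MinMC})=c\,\min_T\bigl(m|T|+g(T)\bigr)=c\,\min\Bigl(K,\;m+\min_jK_j^*\Bigr).$$

*Proof.* Given $T$, cut all the edges of its strips, and the edge at $s_k$ for each net $k$ that is still connected. This is a multicut with $m|T|+g(T)$ edges.

Conversely, let $F$ be a multicut, with horizontal part $F_h$ and vertical part $F_v$. If every column contains an edge of $F$, then $|F|\ge n\ge K=g(\emptyset)$.

Otherwise, choose a column $j_0$ containing no edge of $F$. Follow the horizontal edges for one turn from each of the vertices $(j_0,1),\dots,(j_0,m)$. This partitions the horizontal edges into $m$ *tracks*. Each track has both ends in column $j_0$ and meets every other column once. Choose a track containing at most $|F_h|/m$ edges of $F$, and let $T$ be the set of strips containing these edges.

For each terminal outside column $j_0$, consider the vertical path joining it to the chosen track. These paths are pairwise edge disjoint, because two terminals in one column lie at its opposite ends.

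Suppose that a net remains connected in $R-T$. Its terminals are then linked in $G$ by their vertical paths, uncut edges of the track and, if needed, a part of column $j_0$. So one of these vertical paths contains an edge of $F$. Hence $g(T)\le|F_v|$, and $m|T|+g(T)\le|F|$.

This proves the first equality. The second follows from (1), by distinguishing whether $T$ is empty or contains some $v_j$. □

The last step, in which one edge is guessed and the ring is opened, is the usual reduction for multicuts in rings [4].

## 4 Solving MaxIMF

### 4.1 The optimal value

Let $\tau$ be the maximum value of a fractional multiflow in $R$ when $c=1$. It is given by a linear program with at most two variables per net. For general $c$, the maximum is $c\tau$.

The *density* $d$ is the largest number of nets disconnected by deleting two strips. A pair of strips attaining $d$ is *critical*. Deleting all the strips that belong to critical pairs divides $R$ into components, called *sectors*. Let $\omega$ be the number of sectors containing an odd number of terminals.

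A critical pair shows that

$$\tau\le K-d+2m. \tag{2}$$

We call the instance *tight* if equality holds in (2). We call it *exceptional* if it is tight, $c$ is odd and $\omega>2c(d-2m)$.

**Theorem 3.** *In a closed twisted grid with distinct terminals, $Opt(\mathrm{MaxIMF})=c\tau-1$ if the instance is exceptional. Otherwise, $Opt(\mathrm{MaxIMF})=\lfloor c\tau\rfloor$.*

By theorem 1, it suffices to prove this in $R$, which is done in appendix A. The proof uses the following special case of [14].

**Theorem 4 (Okamura and Seymour).** *Consider a cycle with nonnegative integer capacities and demands. A fractional routing exists if and only if each pair of edges has total capacity at least the demand that it separates. If this holds and, at each vertex, the sum of the incident capacities and demands is even, then an integer routing exists.*

For $c=1$, the next statement is the counterpart of Frank's criterion [7] for edge disjoint paths in plane two-sided grids.

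**Corollary 1.** *In a closed twisted grid with distinct terminals, there is an integer multiflow with $c$ units for every net if and only if either $d<2m$, or $d=2m$ and ($c$ is even or $\omega=0$).*

*Proof.* By (2), $d\le2m$ is necessary. If $d\le 2m$, theorem 4 gives $\tau=K$. The instance is then exceptional exactly when $d=2m$, $c$ is odd and $\omega>0$. Apply theorem 3. □

### 4.2 The gap between the two problems

**Theorem 5.** *In a closed twisted grid with distinct terminals,*

$$Opt(\mathrm{MinMC})\le Opt(\mathrm{MaxIMF})+mc.$$

*Unless $m=c=1$, we also have $Opt(\mathrm{MinMC})\le\frac32\,Opt(\mathrm{MaxIMF})$. For all $m$ and $c$, there are instances with $Opt(\mathrm{MinMC})=3mc$ and $Opt(\mathrm{MaxIMF})=2mc$.*

*Proof.* In $R-v_j$, we can route $c$ units for each of $K_j^*$ nets. By theorem 1, $Opt(\mathrm{MaxIMF})\ge cK_j^*$, and the first bound follows from theorem 2.

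Now let $mc\ge2$. If the instance is exceptional, a critical pair gives a multicut of value $c\tau$, and $\tau=K-d+2m\ge2m$. The ratio is then at most $2mc/(2mc-1)\le4/3$.

Assume that the instance is not exceptional. Any $\min(K,2m)$ nets can be routed fractionally, by sending half of each non-straight net in each direction. So $\tau\ge\min(K,2m)$. If $K\le2m$, both optimal values equal $cK$. Otherwise $Opt(\mathrm{MaxIMF})\ge2mc$, and the first bound implies the second.

For the last assertion, take an integer $\ell>m^2c$ and $n=2\ell+m$, with any wiring. For each $j$, define a net between the top port of column $j$ and the bottom port of column $j+\ell$. Each unit of flow crosses at least $\ell$ strips, so

$$Opt(\mathrm{MaxIMF})\le c\tau\le nmc/\ell<2mc+1.$$

We claim that $m|T|+g(T)\ge3m$ for every $T$. This is clear if $|T|\ge3$. If $|T|\le1$, then $g(T)=n\ge3m$. If $|T|=2$, the two components have $a$ and $n-a$ columns for some $a$, and

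$$g(T)\ge(a-\ell)^++(n-a-\ell)^+\ge m.$$

Thus $Opt(\mathrm{MinMC})\ge3mc$ by theorem 2. The first bound forces both equalities. □

## 5 Algorithmic aspects

**Theorem 6.** *In closed twisted grids with distinct terminals, optimal solutions for MinMC and MaxIMF can be constructed in time polynomial in $n$, $m$ and $\log c$.*

*Proof.* For MinMC, apply the algorithm of [5] once for each $j$ and use theorem 2. This selects the strips and port edges to be cut in $O(n^2)$ time.

For MaxIMF, appendix A constructs an optimal routing in $R$ in polynomial time. We have to lift it to $G$ without handling the units one at a time.

Group the chains of lemma 1 into classes of identical chains, stored with their multiplicities. There are $O(n)$ classes after step 1. In step 2, give $m$ turns to as many chains as possible, class by class, and give the remaining turns to one more chain. This creates $O(1)$ classes. Step 3 involves $O(n)$ distinct runs, since the runs form a laminar family of intervals. Assigning strands to them class by class creates $O(n)$ further classes. Every strand has length at most $(m+2)n$.

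Number consecutively the strands that play the same role in the same class. Then *SWEEP* only needs the number of strands of each translated group at each vertex and in the carry. Each of $\pi_1,\dots,\pi_n$ is computed by sweeping at most $(m+2)n$ columns, with polynomially many counters.

Within a class of chains of the third kind, pair the final ends of the first strands with those of the second strands greedily. Any such pairing links the correct ports, and the bounds of section 2.3 do not depend on it.

We now know how many times each net uses each edge. One maximum flow computation per net, with these numbers as capacities, gives the multiflow. □

## 6 Conclusion

Once a two-sided uniform grid is closed, its routable demands do not depend on how consecutive columns are matched. For distinct terminals, neither does the value of a minimum multicut, and both optimization problems remain polynomial-time solvable. The routing theorem uses no embedding: a priority rule takes the place of the planar arguments.

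We have not settled the case of twisted grids that are not closed. The example of section 1.1 shows that the maximum integer multiflow then depends on the wiring. It would be interesting to know whether the gap of at most one, proved in [5] for the plane wiring, holds there for every wiring.

## A Proof of theorem 3

**Theorem 3.** *In a closed twisted grid with distinct terminals, $Opt(\mathrm{MaxIMF})=c\tau-1$ if the instance is exceptional. Otherwise, $Opt(\mathrm{MaxIMF})=\lfloor c\tau\rfloor$.*

We work in $R$. The proof uses prefix rounding as in [3], and a reduction to crossing nets as in [16].

A straight net contributes $c$ to the optimal value and 1 to both $\tau$ and $K$, and it affects neither $d$ nor $\omega$. So we assume that there is no straight net. Each net then has two complementary *arcs* $A$ and $\bar A$, viewed as sets of strips. Arcs of different nets are treated as distinct objects.

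A *routing* is a nonnegative integer vector $x$, indexed by the arcs, such that $x_A+x_{\bar A}\le c$ for each net, and $L_x(e):=\sum_{A\ni e}x_A\le M$ for each strip $e$. Its value is $|x|=\sum_Ax_A$. We regard each net as having $c$ *units*, each of which is either *routed* or *waiting*.

Put $N=\lfloor c\tau\rfloor$ and $r=Kc-N\ge0$. The optimal value is at most $N$. By (2),

$$cd\le 2M+r,\quad\text{with equality if and only if the instance is tight.} \tag{3}$$

A *relaxed solution* is a routing $x$ together with an integer $\lambda\ge0$ such that

$$|x|+2\lambda=N\qquad\text{and}\qquad L_x(e)+\lambda\le M\ \text{ for every strip } e.$$

It has $q=r+2\lambda$ waiting units. Two units *cross* if their ends lie in four distinct columns and alternate around the ring.

**Lemma 4.** *One can find in polynomial time a relaxed solution in which $\lambda=0$ or the waiting units cross pairwise.*

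*Proof.* Scale an optimal fractional solution to a vector $x$ of value $N$. While two arcs $A\subseteq A'$ both have non-integer values, transfer value from $A'$ to $A$ until one of them becomes an integer. No load increases, and every value stays in $[0,c]$. The constraints $x_A+x_{\bar A}\le c$ are ignored for the moment.

After at most $2K$ transfers, none of the arcs with non-integer values contains another. List them as $A_1,\dots,A_p$, in the cyclic order of their first strips. Those containing a given strip $e$ are cyclically consecutive. Indeed, if $A_i$ contains $e$, then an arc starting between the first strip of $A_i$ and $e$ also contains $e$, since otherwise it would lie inside $A_i$.

Let $y_i$ be the sum of the fractional parts of $x_{A_1},\dots,x_{A_i}$, with $y_0=0$. Then $y_p$ is an integer. Replace the $i$th fractional part by $\lfloor y_i\rfloor-\lfloor y_{i-1}\rfloor\in\{0,1\}$. The total stays $N$, and the values stay in $[0,c]$. Each load becomes an integer and increases by less than 1, so it remains at most $M$.

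Start with $\lambda=0$. If $x_A+x_{\bar A}=c+h$ with $h>0$, then both values are at least $h$. Subtract $h$ from both and add $h$ to $\lambda$. Doing this for all the nets gives a relaxed solution.

Finally, two waiting units that do not cross, possibly of the same net, have disjoint arcs. If $\lambda>0$, route them on these arcs and decrease $\lambda$ by one. For given nets, perform this operation as many times as possible at once. Each such batch exhausts $\lambda$, exhausts the waiting units of a net, or reduces their number to one. So $O(K)$ batches suffice. □

**Lemma 5.** *Assume that the instance is tight, and consider any relaxed solution. Every critical pair separates all the waiting units. In each sector, the number of ends of waiting units has the parity of $c$ times the number of terminals.*

*Proof.* By (3), a critical pair $\{e,e'\}$ separates $2M+r$ units. At most $L_x(e)+L_x(e')\le2M-2\lambda$ of them are routed, and at most $r+2\lambda$ are waiting. Equality must hold throughout. This proves the first assertion and gives $L_x(e)=L_x(e')=M-\lambda$.

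The two strips bounding a sector therefore have the same load. Hence the sector contains an even number of ends of routed units, and the second assertion follows. □

**Lemma 6.** *There is always a routing of value at least $N-1$. If the instance is exceptional, there is none of value $N$.*

*Proof.* Take the relaxed solution of lemma 4. If $\lambda=0$, it is a routing of value $N$. Otherwise, choose $t=2\lambda-1$ waiting units and number their ends $0,\dots,2t-1$ around the ring. Since these units cross pairwise, each has ends $i$ and $i+t$ for some $i$, and exactly one of these numbers is even. Route each unit rightwards from its even end.

A strip is used by the units starting at the even positions among the $t$ preceding ends. There are at most $(t+1)/2=\lambda$ of these. We obtain a routing of value $N-1$.

Now assume that the instance is exceptional. A routing of value $N$ would be a relaxed solution with $r=c(d-2m)$ waiting units. By lemma 5, each sector counted by $\omega$ would contain an end of a waiting unit. This gives $\omega\le2c(d-2m)$, a contradiction. □

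**Lemma 7.** *If the instance is not exceptional, there is a routing of value $N$.*

*Proof.* Take the relaxed solution of lemma 4. We may assume that $\lambda\ge1$. The $2q$ ends of the waiting units divide the strips into *segments* $Q_i$, $i\in\mathbb Z_{2q}$, in cyclic order. A pair of strips separates all the waiting units exactly when its strips lie in opposite segments $Q_i$ and $Q_{i+q}$.

*Choosing the units to reject.* If the instance is tight, *mark* the segments containing a strip of a critical pair. By lemma 5, they come in opposite pairs. If the instance is not tight, mark any two opposite segments.

The marked segments cut the cyclic sequence of the $2q$ ends into runs, which also come in opposite pairs. Two opposite runs contain the ends of the same units, in the same order. Call this set of units a *block*. Let $b$ be the number of blocks of odd size. Then $b\equiv q\equiv r\pmod2$.

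We claim that $b\le r$. If the instance is not tight, there is only one block, and the claim follows from parity. If it is tight, each run is the set of waiting ends of one sector. By lemma 5, $b=0$ when $c$ is even, and $2b\le\omega$ when $c$ is odd. In the latter case $\omega\le2r$, because the instance is not exceptional. This proves the claim.

Since $b\le r\le q$ and $b\equiv r \pmod 2$, we can *reject* an initial part of each block so that exactly $r$ units are rejected and an even number are *kept* in each block. There are $2\lambda$ kept units.

The ends of the kept units divide the strips into $4\lambda$ *zones*. An even number of these ends lie between any two marked segments. So the zones can be coloured alternately black and white, with all the marked segments white.

An end of a rejected unit lies inside the zone of the marked segment that precedes its run, and this zone is white. Consequently, *every black zone is a single unmarked segment*.

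*Routing the other units.* Take as demands the routed units and the kept units, which number $N$ in total. Give each strip $e$ the capacity $u(e)\in\{M-1,M\}$ determined by

$$u(e)\equiv\begin{cases}L_x(e)+\lambda & \text{if } e \text{ is white,}\\ L_x(e)+\lambda+1 & \text{if } e \text{ is black}\end{cases}\pmod 2 .$$

At each column, the change in $L_x$ has the parity of the number of ends of routed units. The colour changes exactly at the ends of kept units. So the parity condition of theorem 4 holds.

Let $\{e,e'\}$ be a pair of strips, separating a demand $D$. Then

$$D\le L_x(e)+L_x(e')+2\lambda\le2M,$$

and $u(e)+u(e')-D$ is even by the parity condition. Suppose that this number is negative. Then $u(e)=u(e')=M-1$ and $D=2M$. It follows that $L_x(e)+\lambda=L_x(e')+\lambda=M$, so both strips are black. It also follows that the pair separates every kept unit, so its strips lie in opposite zones.

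These two zones are single segments, and hence opposite segments. The pair therefore separates the $r$ rejected units as well, that is, $2M+r$ units in all. By (3), the instance is tight and the pair is critical. But then $e$ lies in a marked segment and is white, a contradiction.

Thus the cut condition holds, and theorem 4 gives a routing of value $N$. □

Lemmas 6 and 7, together with theorem 1, prove theorem 3. □

For theorem 6, it remains to carry out the last application of theorem 4 in polynomial time. Examine the $2K$ arcs in turn. On each one, route the largest integer amount that keeps the residual capacities and demands nonnegative and preserves the $O(n^2)$ cut inequalities. The parity condition is preserved, so the residual instance always has an integer solution. By maximality, no such solution uses an arc that has already been examined. After the last arc, all the demands have therefore been routed.
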